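# Convexity Cuts of Guaranteed Strength for the Generalized Lattice Point Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized lattice point problem is a linear program whose solution must lie on a face of prescribed dimension of a given polyhedron. Glover and Klingman derived a cut for it from the constraints that are inactive at the current basic solution. We replace their convex set by larger ones that account for the number $k$ of further independent constraints that must become active. From an optimal tableau of the linear relaxation, we find in polynomial time one cut whose objective bound is within a factor $(\frac12+o(1))\ln^2k$ of the best given by any *ratio-test rule*. Such a rule, like theirs, computes each coefficient from the positive entries of a tableau column in the inactive rows. Cuts from single "at least one" disjunctions can lose a factor arbitrarily close to $k$. The order $\log^2k$ is optimal for polynomial-time methods unless 3SAT has subexponential algorithms. Against the corresponding benchmark that also uses negative entries, even a factor $2^k$ is unattainable unless P = NP.

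## 1. Introduction

The generalized lattice point (GLP) problem, due to Charnes, contains mixed 0-1 programming as a special case. Glover and Klingman [9] attacked it with the convexity (or intersection) cuts of Tuy, Young and Balas (see [1]). Their main theorem says that, at an infeasible basic solution, the inactive constraints of the given polyhedron define a convex set from which a cut may be taken.

That set expresses the fact that at least one inactive constraint must become active. Usually more is known: some number $k$ of them, suitably independent, must become active together. Disjunctive programming [2] can express this requirement, but it uses one term for every choice of $k$ constraints. Later work includes negative edge extensions [8], disjunctive cuts for extreme point problems [18], tableau cuts for cardinality constraints [12], and intersection cuts for chance constraints [16]. We know of no guarantee in this literature, polylogarithmic in $k$, for a cut computable in polynomial time.

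This paper improves the theorem of [9] in two respects. First, we enlarge its convex set so that a single cut, computed from an optimal tableau, comes within a factor $O(\log^2k)$ of the best ratio-test cut. No assumption is made on degeneracy or on the dependences among the constraints. Second, we prove that this order is best possible, provided 3SAT has no subexponential algorithms.

The comparison is with a class of cuts, defined in Section 4, and not with the GLP optimum. Section 7 shows that some restriction of this kind is unavoidable unless P = NP.

Our sets generalize the octahedron of Balas, Bowman, Glover and Sommer [3], and their validity is an instance of the disjunctive principle [2]. The analysis adapts the greedy covering argument of Chvátal [4] and Wolsey [19]. The lower bound follows the pattern of the set covering reductions in [7, 14]. What we claim as new is the guarantee and the matching lower bound.

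## 2. Problem Statement

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ and $Q=\{x\in\mathbb R^n: Dx\le d\}$ have rational data, with any sign restrictions included among the inequalities. For an integer $q\le\operatorname{rank}D$, the GLP problem is

$$\text{Minimize } cx\quad\text{subject to } x\in P\cap Q,\quad \operatorname{rank}\{D^i: D^ix=d_i\}\ge q .$$

Here $D^i$ is row $i$ of $D$. When $q=n$, the last condition makes $x$ an extreme point of $Q$. Deleting it gives the *relaxed problem*.

Write $u=d-Dx$, $v=b-Ax$ and $y=\binom uv$. Let $S$ be the set of vectors $y$ belonging to feasible solutions of the GLP problem.

## 3. Tableau Representation

A tableau of the relaxed problem has the form

$$\text{Minimize } c_0+ct\quad\text{subject to } y=B_0-Bt\ge0,$$

where $t\ge0$ is the vector of nonbasic variables and $c$ now denotes the reduced costs. We assume $B_0\ge0$. Whenever objective bounds are discussed we also assume $c\ge0$, so that the tableau is optimal. Let $z^*$ be the least value of $ct$ over $S$, with the convention $\min\emptyset=\infty$.

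The row of $u_i$ reads $u_i=b_{i0}-\sum_jb_{ij}t_j$. Put

$$Z=\{i:b_{i0}=0\},\qquad M=\{i:b_{i0}>0\},\qquad a_{ij}=b_{ij}/b_{i0}\quad(i\in M).$$

We write $a^i$ for a row and $a_j$ for a column of this array. A bar denotes the positive part, so $\bar a_{ij}=\max\{a_{ij},0\}$. For $i\in M$,

$$u_i/b_{i0}=1-a^it. \tag{1}$$

The *deficiency* of a set $F\subseteq M$ is

$$\rho(F)=\max\bigl\{0,\ q-\operatorname{rank}\{D^i:i\in Z\cup F\}\bigr\}.$$

Call $F$ *spanning* if $\rho(F)=0$. The set $M$ is spanning. We put $k=\rho(\emptyset)$ and assume $B_0\notin S$, which means $k\ge1$.

If $\rho(F)\ge1$, a *completion* of $F$ is a set $J\subseteq M\setminus F$ with $|J|=\rho(F)$ such that $F\cup J$ is spanning. We use three elementary facts.

- **(i)** If $y\in S$, then $\{i\in M:u_i=0\}$ is spanning, since together with $Z$ it contains every row active at $y$.
- **(ii)** Every spanning set contains a completion of $F$. Indeed, its rows can be added one at a time, each raising the rank, until the rank is $q$.
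- **(iii)** Adding any $s$ members of a completion to $F$ lowers the deficiency by $s$.

## 4. Convexity Cuts: Preliminaries

Suppose a convex set contains $B_0$, but no point of $S$, in its interior. If the edge $B_0-B_jt_j$ stays in the set up to $t_j=t_j^*>0$ for each $j$, then $\sum_jt_j/t_j^*\ge1$ holds on $S$. This is the convexity cut.

The theorem of [9] supplies the set $R=\{y:u_i\ge0,\ i\in M\}$. Section 7 of [9] strengthens it to sets of the form $\{y:u_i\ge0,\ i\in M\setminus F\}$ with $\rho(F)\ge1$.¹ The resulting cuts are

$$\sum_j\Bigl(\max_{i\in M\setminus F}\bar a_{ij}\Bigr)t_j\ge1, \tag{2}$$

the main theorem being the case $F=\emptyset$.

For $c\ge0$, the *bound* of a cut $\pi t\ge1$ is

$$\min\{ct:t\ge0,\ \pi t\ge1\}=\min\{c_j/\pi_j:\pi_j>0\}.$$

If the cut is valid on $S$, its bound is at most $z^*$.

### Ratio-Test Rules

The coefficients in (2) come from the simplex ratio test, which reads only the positive entries of a column. We shall compete with every rule that uses this information.

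Let $W$ be the set of $w\in\mathbb R^M$ such that $w_i\le1$ for all $i$ and $\{i:w_i=1\}$ is spanning. By (1) and (i), $\sum_ja_jt_j\in W$ at every point of $S$.

A *ratio-test rule* is a function $\psi:\mathbb R^M_+\to\mathbb R_+$ with $\psi(0)=0$ such that

$$\sum_h\theta_h\psi(\bar r_h)\ge1\quad\text{whenever}\quad\sum_h\theta_hr_h\in W,$$

for any finitely many vectors $r_h\in\mathbb R^M$ and numbers $\theta_h\ge0$. In the language of [5], it is a cut-generating function for $W$ that ignores negative entries. It yields the valid cut $\sum_j\psi(\bar a_j)t_j\ge1$. The rule may be tailored to the tableau at hand, and need not be efficiently computable. The cuts (2) are of this kind.

Define

$$T=\{t\ge0:\ \{i\in M:\bar a^it\ge1\}\text{ is spanning}\},\qquad z=\min\{ct:t\in T\}.$$

**Proposition.** *Every ratio-test cut holds on $T$, and so has bound at most $z$. If $0<z<\infty$, some ratio-test cut has bound $z$.*

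**Proof.** Let $t\in T$ and $w=\sum_j\bar a_jt_j$. The vector $w'$ with components $\min\{w_i,1\}$ lies in $W$. Apply the definition to the vectors $\bar a_j$ with weights $t_j$, together with $w'-w\le0$ with weight 1. The last vector contributes $\psi(0)=0$, so $\sum_j\psi(\bar a_j)t_j\ge1$.

For the second assertion, put

$$\psi(w)=\min\{ct/z+\mu:\ t\ge0,\ \mu\ge0,\ \bar a^it+\mu\ge w_i\text{ for all }i\in M\}.$$

Suppose $\sum_h\theta_hr_h\in W$, and combine the minimizers for the $\bar r_h$ with weights $\theta_h$. This gives a pair $(t,\mu)$ with $\bar a^it+\mu\ge1$ on a spanning set. Either $\mu\ge1$ or $t/(1-\mu)\in T$. In both cases $\sum_h\theta_h\psi(\bar r_h)=ct/z+\mu\ge1$, so $\psi$ is a ratio-test rule. Since $\psi(\bar a_j)\le c_j/z$, its cut has bound at least $z$. ∎

For comparison, the disjunction that keeps the signs gives

$$z^{\pm}=\min\{ct:\ t\ge0,\ \{i\in M:a^it\ge1\}\text{ is spanning}\}.$$

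We have $z\le z^\pm\le z^*$. If the rows in $M$ have no negative entries, then $z=z^\pm$.

## 5. Determining a Cut of Guaranteed Strength

The coefficient in (2) is governed by the largest entry of a column. One large entry therefore makes the cut shallow, although activating one row may leave a deficiency of $k-1$. A natural remedy is to average the entries over $k$ independent rows. The average can still be dominated by rows that are cheap to activate. We therefore set aside a set $F$ of such rows and average over its completions.

For $F\subseteq M$ with $\rho(F)\ge1$, define

$$R_F=\Bigl\{y:\ \sum_{i\in J}\frac{u_i}{b_{i0}}\ge0\text{ for every completion }J\text{ of }F\Bigr\},\qquad g_F(w)=\frac1{\rho(F)}\max_J\sum_{i\in J}w_i,$$

where the maximum is also over completions of $F$. Let $H_l=1+\frac12+\dots+\frac1l$, and put

$$\alpha_k=\sum_{l=1}^k\frac{H_l}l=\frac12\Bigl(H_k^2+\sum_{l=1}^k\frac1{l^2}\Bigr)<\frac12(1+\ln k)^2+1 .$$

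**Theorem 1.** *Let $B_0\ge0$ and $B_0\notin S$, and let $k=\rho(\emptyset)$.*

*(a) For every $F\subseteq M$ with $\rho(F)\ge1$, the convex set $R_F$ contains $B_0$ but no point of $S$ in its interior. It contains $\{y:u_i\ge0,\ i\in M\setminus F\}$, and hence $R$. The cut*

$$\sum_jg_F(a_j)\,t_j\ge1 \tag{3}$$

*holds on $S$, and each of its coefficients is at most the corresponding coefficient of (2).*

*(b) If $c\ge0$, one can find in polynomial time a set $F$ for which (3) has bound at least $z/\alpha_k$. This bound is thus at least $1/\alpha_k$ times that of every ratio-test cut.*

Part (a) contains the theorem of [9] and its strengthened form. Part (b) rests on the following lemma.

**Lemma 1.** *Let $\rho=\rho(F)\ge1$, $w\ge0$ and $g_F(w)>0$. There are an integer $s\ge1$ and a number $\theta>0$ such that*

$$\rho\bigl(F\cup\{i:w_i\ge\theta\}\bigr)\le\rho-s\qquad\text{and}\qquad s\theta\ge\frac{\rho\,g_F(w)}{H_\rho}.$$

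**Proof.** Let $w_{(1)}\ge\dots\ge w_{(\rho)}$ be the entries of $w$ on a completion attaining $g_F(w)$. Choose $s$ to maximize $s\,w_{(s)}$, and put $\theta=w_{(s)}$. Then $w_{(l)}\le s\theta/l$ for every $l$. Summing gives $\rho\,g_F(w)\le s\theta H_\rho$. The first $s$ members of the completion have entries at least $\theta$, so (iii) gives the other inequality. ∎

The lemma says that a weak cut reveals a cheap way to lower the deficiency. If the cut is shallow along some edge, then a short step along that edge reaches the hyperplanes of many independent rows. Should this happen at every stage, the steps add up to a cheap point of $T$, and then no ratio-test cut can be strong.

**Proof of Theorem 1.** (a) The set $R_F$ is a polyhedron, and its interior is where all its defining sums are positive. At $B_0$ every sum equals $\rho(F)>0$. If $y\in S$, then by (i) and (ii) there is a completion $J$ on which $u$ vanishes. Its sum is zero, so $y$ is not interior. Moreover, (1) gives

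$$1=\frac1{\rho(F)}\sum_{i\in J}a^it\le\sum_jg_F(a_j)t_j,$$

which is (3).² The inclusion holds because completions lie in $M\setminus F$. The comparison with (2) holds because an average is at most a maximum.

(b) Start with $F=\emptyset$ and $\tau=0\in\mathbb R^n$. While $\rho(F)\ge1$, perform the following stage.

1. Compute $\pi_j=g_F(\bar a_j)$ for all $j$, and record $\lambda_F=\min\{c_j/\pi_j:\pi_j>0\}$. If all $\pi_j$ vanish, then $\lambda_F=\infty$; stop and return $F$.
2. Choose $j$ attaining $\lambda_F$, and obtain $s$ and $\theta$ from Lemma 1 with $w=\bar a_j$.
3. Increase $\tau_j$ by $1/\theta$, and add to $F$ every $i\in M$ with $a_{ij}\ge\theta$.

At the end, return the recorded set with the largest value $\lambda_F$, and call this value $\lambda$.

Since $g_F$ is nondecreasing, $g_F(a_j)\le\pi_j$. Hence the bound of (3) is at least $\lambda_F$. If the procedure stops in step 1, nothing remains to prove.

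Otherwise, consider a stage that lowers the deficiency from $\rho$ to $\rho'\le\rho-s$. It increases $c\tau$ by

$$\frac{c_j}\theta=\frac{\lambda_F\pi_j}\theta\le\lambda\,s\,\frac{H_\rho}\rho\le\lambda\sum_{l=\rho'+1}^{\rho}\frac{H_l}l .$$

The last inequality holds because $H_l/l$ decreases with $l$. Summing over the stages gives $c\tau\le\alpha_k\lambda$.

Every row placed in $F$ satisfies $\bar a^i\tau\ge1$ from then on, and the final $F$ is spanning. Thus $\tau\in T$, and

$$z\le c\tau\le\alpha_k\lambda. \tag{4}$$

There are at most $k$ stages, and Section 6 shows that each takes polynomial time. The last sentence of (b) follows from the Proposition. ∎

## 6. Implementation of the Cuts

### Calculating the Coefficients

The set $R_F$ may have exponentially many facets, but they need not be listed. The completions of $F$ are the bases of a matroid, obtained from the rows of $D$ by contracting $Z\cup F$ and truncating to rank $\rho(F)$. The greedy algorithm [6] therefore evaluates $g_F(w)$.

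Scan $M\setminus F$ in nonincreasing order of $w_i$. Keep a row whenever it lowers the deficiency, and stop when the deficiency is zero. The average of the entries kept is $g_F(w)$, and the same entries determine $s$ and $\theta$. One sort and one Gaussian elimination suffice for each column.

### Comparison with the Earlier Cuts

For $i\in M$ let $z_i=\min\{c_j/a_{ij}:a_{ij}>0\}$. The bound of (2) is $\min_{i\in M\setminus F}z_i$. Order the rows by nondecreasing $z_i$. Let $F^0$ be the longest initial segment that is not spanning, and let $i_0$ be the next row.³

Every nonspanning set omits a member of $F^0\cup\{i_0\}$. Hence the best bound among the cuts (2) is $z_{i_0}$, and $F^0$ attains it. By including $F^0$ among the candidates in Theorem 1(b), we ensure that the returned bound is never below that of any cut (2).

The segment $F^0\cup\{i_0\}$ contains $k$ rows that span. Adding their separate solutions gives $z\le kz_{i_0}$. So the best of the earlier cuts has guarantee $k$, and Section 8 shows that this factor is exact.

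### Separating a Given Point

The guarantee also has a form that does not depend on the objective.

**Corollary.** *Given a rational $\hat t\ge0$, one can in polynomial time either find a cut (3) violated by $\hat t$, or conclude correctly that $\alpha_k\hat t\in\operatorname{conv}T$. In the second case $\alpha_k\hat t$ satisfies every ratio-test cut.*

**Proof.** Let $\mathcal T\subseteq T$ be the set of final vectors $\tau$ that the procedure can produce as $c\ge0$ varies. Each component of such a vector is a sum of at most $k$ numbers $1/a_{ij}$. Thus $\mathcal T$ is finite and its members have polynomial encoding length. Put

$$Y=\{c\ge0:\ c(\tau-\alpha_k\hat t)\ge1\text{ for all }\tau\in\mathcal T\}.$$

The ellipsoid method decides whether such a polyhedron is empty with polynomially many calls to a separation oracle [10, Chapter 6]. A query $c$ with a negative component is separated trivially. For $c\ge0$, run the procedure. If some $\lambda_F$ exceeds $c\hat t$, then $\hat t$ violates (3), and we stop. Otherwise (4) supplies $\tau\in\mathcal T$ with $c\tau\le\alpha_kc\hat t$, whose inequality separates $c$ from $Y$.

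If we never stop in this way, $Y$ is found to be empty. By Farkas' lemma, some convex combination of members of $\mathcal T$ is then at most $\alpha_k\hat t$ componentwise. Since $T+\mathbb R^n_+=T$, we obtain $\alpha_k\hat t\in\operatorname{conv}T$. ∎

## 7. Special Structures and the Limits of Strengthening

We next ask whether a different construction could do better than Theorem 1. The answer below applies to any method of computing a lower bound on $z^*$, including one that adjoins many cuts of any kind.

**Theorem 2.** *Consider deterministic polynomial-time procedures that take a GLP problem with an optimal tableau, where $B_0\notin S$, and return a number $\lambda\le z^*$.*

*(a) Suppose that, for some $\delta\in(0,1)$, 3SAT on inputs of length $N$ cannot be decided in time $2^{O(N^\delta)}$.⁴ Then there is $\gamma>0$ such that no such procedure always achieves $\lambda\ge z/(1+\gamma\ln^2k)$. This holds even when $q=n$ and the rows in $M$ have no negative entries.*

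*(b) Unless P = NP, no such procedure always achieves $\lambda\ge z^\pm/2^k$, even when $q=n$.*

Both parts use one special structure. Take positive costs $c^0\in\mathbb R^m$, a number $\Lambda>0$, and $k$ nonempty finite groups of linear forms on $\mathbb R^m$, indexed by $\kappa$. Consider the problem

$$\begin{aligned}&\text{Minimize } c^0x+\Lambda\sum_\kappa s_\kappa\quad\text{subject to } s\ge0\text{ and }(x,s)\text{ an extreme point of}\\&Q=\{(x,s):\ 0\le x_j\le1\text{ for all }j,\quad f(x)+s_\kappa\le1\text{ for all }\kappa\text{ and all }f\text{ in group }\kappa\}.\end{aligned} \tag{5}$$

The origin is optimal for the relaxed problem, with $t=(x,s)$.⁵

**Lemma 2.** *At the origin the deficiency is $k$, and a subset of $M$ is spanning exactly when it contains a row from every group. If $x\in\{0,1\}^m$ and the largest value of $f(x)$ in every group is 1, then $(x,0)$ is feasible for (5).*

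**Proof.** The rows active at the origin are the bounds $x_j\ge0$. Modulo their span, a row of group $\kappa$ is the coordinate $s_\kappa$, and a bound $x_j\le1$ is zero. Adding rows therefore raises the rank by the number of groups represented.

The point $(x,0)$ lies in $Q$. One bound for each $x_j$ and one row from each group are active there, and these have rank $m+k$. ∎

### Two Results Used in the Proof

A *label cover* instance consists of a bipartite graph $(V_1,V_2,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a possibly partial map $\varphi_e:\Sigma\to\Gamma$ for each edge. Write $\xi(e)\in V_1$ and $\eta(e)\in V_2$ for the ends of $e$. A labeling satisfies $e$ if $\varphi_e$ sends the label of $\xi(e)$ to the label of $\eta(e)$.

**Moshkovitz and Raz [15].** For $\varepsilon=\varepsilon(N)>0$, a 3SAT formula of length $N$ can be reduced to a label cover instance with $|E|\le\operatorname{poly}(N/\varepsilon)$ and $\log|\Sigma|,\log|\Gamma|\le\operatorname{poly}(1/\varepsilon)$. The time is polynomial in $N$, $1/\varepsilon$ and the alphabet sizes. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than $\varepsilon|E|$ edges.

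**Linial, Luby, Saks and Zuckerman [13].** Given $\Delta$ and $\Gamma$, one can construct deterministically, in time $\operatorname{poly}(\Delta|\Gamma|)$, a set $\Omega\subseteq\mathbb Z_\Delta^\Gamma$ of size $\operatorname{poly}(\Delta\log|\Gamma|)$ that meets every product set $\prod_{\sigma\in\Gamma}I_\sigma$ containing at least a fraction $1/\Delta$ of $\mathbb Z_\Delta^\Gamma$.

### Proof of Theorem 2(a)

*Parameters.* Let $\Delta$ be the largest power of two not exceeding $N^\beta$, and take $\varepsilon=\Delta^{-6}$. Fix the constant $\beta>0$ so small that both alphabets have at most $2^{N^\delta}$ letters for large $N$. Put

$$H=H_{\Delta/2},\qquad C=\frac{H\log_2\Delta}{32},\qquad L=8C\Delta,\qquad\Lambda=4C.$$

Define $h$ on $\mathbb Z_\Delta$ by $h(r)=1/(Hr)$ for $r=1,\dots,\Delta/2$, and $h(r)=0$ on the other residues. Then $0\le h\le1$ and $\sum_rh(r)=1$.

*Tuples of edges.* Choose a prime $p$ between $\max\{\Delta,|E|\}$ and twice that number. Number the edges at each $\eta\in V_2$ from $0$ to $\deg\eta-1$. A triple $(\eta,j_0,j_1)$ with $j_0,j_1\in\mathbb Z_p$ determines a *tuple* $e_1,\dots,e_\Delta$ of edges at $\eta$, where $e_i$ has number

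$$\bigl((j_0+ij_1)\bmod p\bigr)\bmod\deg\eta .$$

A *random tuple* is obtained by drawing $\eta$ with probability $\deg\eta/|E|$ and drawing $j_0,j_1$ uniformly. Given $\eta$, the $e_i$ are pairwise independent, and each equals any specified edge at $\eta$ with probability at most $2/\deg\eta$.

*The instance.* Introduce a variable $x_{\xi\ell}$ of cost $\deg\xi/|E|$ for each $\xi\in V_1$ and $\ell\in\Sigma$. Write

$$m_\xi=\sum_\ell x_{\xi\ell},\qquad m_e(\sigma)=\sum_{\ell:\ \varphi_e(\ell)=\sigma}x_{\xi(e)\ell}.$$

For each triple and each $\omega\in\Omega$, create a group consisting of the forms

$$f_\sigma(x)=\sum_{i=1}^\Delta h(i+\omega_\sigma)\,m_{e_i}(\sigma),\qquad\sigma\in\Gamma .$$

This defines a problem (5) whose rows in $M$ have no negative entries. It is built in time $2^{O(N^\delta)}$, and $k=|V_2|\,p^2\,|\Omega|\le N^{O(1)}$.

*A satisfiable formula gives $z^*\le1$.* Let $x$ be the indicator vector of a satisfying labeling of $V_1$. Its cost is 1. In a group belonging to $\eta$, we have $f_\sigma(x)=\sum_rh(r)=1$ if $\sigma$ is the label of $\eta$, and $f_\sigma(x)=0$ otherwise. Lemma 2 applies.

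*An unsatisfiable formula gives $z\ge C$ for large $N$.* Let $(x,s)\ge0$ have cost at most $C$. Then every $s_\kappa$ is at most $1/4$. It suffices to find a group in which every form has value below $3/4$, for then $(x,s)\notin T$ by Lemma 2. We do this in three steps.

First, we use the soundness of the label cover instance. Put $\tilde m_e(\sigma)=m_e(\sigma)$ if $m_{\xi(e)}\le L$, and $\tilde m_e(\sigma)=0$ otherwise. Let $\hat m_\eta(\sigma)$ be the average of $\tilde m_e(\sigma)$ over the edges at $\eta$. Then $\sum_\sigma\hat m_\eta(\sigma)\le L$.

Label each $\xi$ with $m_\xi\le L$ at random, giving it the label $\ell$ with probability at least $x_{\xi\ell}/L$. Label the other vertices of $V_1$ arbitrarily, and give each $\eta$ a label maximizing $\hat m_\eta$. The expected fraction of satisfied edges is at least $\mathbb E_\eta\max_\sigma\hat m_\eta(\sigma)/L$, where $\eta$ is drawn in proportion to its degree. Consequently

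$$\mathbb E_\eta\sum_\sigma\hat m_\eta(\sigma)^2\le L\,\mathbb E_\eta\max_\sigma\hat m_\eta(\sigma)\le\varepsilon L^2. \tag{6}$$

Second, we select a tuple. For a random tuple, set

$$\Theta=\sum_im_{\xi(e_i)},\qquad\Phi=\sum_{i<i'}\sum_\sigma\tilde m_{e_i}(\sigma)\,\tilde m_{e_{i'}}(\sigma).$$

Each $e_i$ equals any specified edge with probability at most $2/|E|$, so $\mathbb E\,\Theta\le2\Delta\,c^0x\le L/4$. Pairwise independence and (6) give

$$\mathbb E\,\Phi\le\binom\Delta2\cdot4\varepsilon L^2\le2\Delta^2\varepsilon L^2 .$$

By Markov's inequality, some tuple satisfies both

$$\Theta\le L\qquad\text{and}\qquad\Phi\le8\Delta^2\varepsilon L^2=512\,C^2/\Delta^2 .$$

Fix this tuple. Since $\Theta\le L$, we have $\tilde m_{e_i}=m_{e_i}$ for every $i$.

For each $\sigma$, let $\mu_\sigma$ be the largest of the numbers $m_{e_i}(\sigma)$, attained at $i=i_\sigma$, and let $\nu_\sigma$ be the sum of the others. Then $\mu_\sigma\nu_\sigma\le\Phi$ and $\nu_\sigma\le\Delta\mu_\sigma$. Hence $\nu_\sigma^2\le512\,C^2/\Delta$, which is at most $1/16$ for large $N$ because $C=O(\log^2\Delta)$. For every $\omega$ it follows that

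$$f_\sigma(x)\le h(i_\sigma+\omega_\sigma)\,\mu_\sigma+\tfrac14. \tag{7}$$

Third, we select $\omega$. Let $\chi_\sigma$ be the fraction of residues $r$ with $h(i_\sigma+r)\mu_\sigma\ge1/2$. The definition of $h$ gives

$$\chi_\sigma\le\min\Bigl\{\frac12,\ \frac{2\mu_\sigma}{H\Delta}\Bigr\}.$$

Since $\sum_\sigma\mu_\sigma\le\Theta\le L$, we have $\sum_\sigma\chi_\sigma\le16C/H=\frac12\log_2\Delta$. Using $1-\chi\ge4^{-\chi}$ on $[0,\frac12]$, we obtain

$$\prod_\sigma(1-\chi_\sigma)\ge1/\Delta .$$

Therefore some $\omega\in\Omega$ satisfies $h(i_\sigma+\omega_\sigma)\mu_\sigma<1/2$ for all $\sigma$. By (7), its group is the one required.

*Conclusion.* We have $C=\Omega(\log^2N)$ and $\ln k=O(\log N)$. So there is a constant $\gamma>0$ with $C>1+\gamma\ln^2k$ for all large $N$. A procedure with the stated guarantee would return $\lambda\le1$ for satisfiable formulas and $\lambda>1$ for unsatisfiable ones. It would decide 3SAT in time $2^{O(N^\delta)}$, contrary to hypothesis. ∎

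### Proof of Theorem 2(b)

Take a formula with $N'$ variables and $k$ clauses. For Boolean variable $j$ introduce $x_j$ and $x_j'$, each of cost 1. Each clause gives a group, with the form $x_j-x_j'$ for each positive literal and $x_j'-x_j$ for each negative literal. Put $\Lambda=2^k(N'+1)$ in (5).

A satisfying assignment gives a 0-1 vector with $x_j+x_j'=1$ to which Lemma 2 applies. In that case $z^*\le N'$.

Suppose the formula is unsatisfiable. Given any $(x,x')$, declare variable $j$ true when $x_j>x_j'$. Some clause $\kappa$ fails, and all its forms are then nonpositive. A row of that group can reach the value 1 only if $s_\kappa\ge1$. Hence $z^\pm\ge\Lambda$.

A procedure with the stated guarantee would return $\lambda\le N'$ in the first case and $\lambda\ge N'+1$ in the second. ∎

## 8. Examples

### The Loss from Single Disjunctions

Minimize $\sum_jx_j$, with $P=\{x\ge0\}$, $Q=\{x:x_j\le1,\ j=1,\dots,n\}$ and $q=k$. A point of $P\cap Q$ is feasible when at least $k$ coordinates equal 1, and $z=z^*=k$. With $F=\emptyset$, the cut (3) is $\sum_jx_j\ge k$, which gives the optimal value.

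Now take any valid disjunction of the form "$u_i=0$ for some $i\in K$." It must have $|K|\ge n-k+1$. Choose $K'\subseteq K$ of exactly that size, and let $\hat x$ have all coordinates equal to $1/(n-k+1)$. For each $i\in K'$, alter $\hat x$ by setting coordinate $i$ to 1 and the other coordinates in $K'$ to 0. The resulting points lie in $P\cap Q$, satisfy the disjunction, and average to $\hat x$.

Thus $\hat x$ satisfies every cut derived from one such disjunction, even if the derivation uses all the constraints of $P\cap Q$. All these cuts together give a bound of at most $n/(n-k+1)$. As $n$ grows, they lose a factor tending to $k$.

### A Numerical Example

Minimize $x_1+x_2+x_3$, where $x\ge0$ must be an extreme point of the polyhedron

$$4x_1\le1,\qquad x_2\le1,\qquad x_3\le1,\qquad-4x_1+x_2\le1 .$$

The relaxed optimum is the origin, with $t=x$, $Z=\emptyset$ and $k=3$. A set is spanning when it contains row 3 and two of the rows 1, 2, 4.

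The theorem of [9] gives the cut $4x_1+x_2+x_3\ge1$, with bound $1/4$. The best strengthened cut (2) has bound 1. The procedure of Section 5 runs as follows.

| $F$ | $\rho(F)$ | $(\pi_1,\pi_2,\pi_3)$ | $\lambda_F$ | $j$ | $\theta$ |
|---|---|---|---|---|---|
| $\emptyset$ | 3 | $(4/3,\ 2/3,\ 1/3)$ | $3/4$ | 1 | 4 |
| $\{1\}$ | 2 | $(0,\ 1/2,\ 1/2)$ | 2 | 2 | 1 |
| $\{1,2,4\}$ | 1 | $(0,\ 0,\ 1)$ | 1 | 3 | 1 |

It returns $F=\{1\}$ and the cut $x_2+x_3\ge2$. After this cut is adjoined, the relaxed optimum is $(0,1,1)$. Rows 2, 3 and 4 are active there and are independent, so this point is optimal for the GLP problem.

## Footnotes

¹ In [9], $D$ is split into $D'$, of rank $q'<q$, and $D''$, whose active rows have rank less than $q-q'$. If $F$ consists of the inactive rows of $D'$, the rows in $Z\cup F$ have rank less than $q$.

² When $g_F(a_j)>0$, edge $j$ leaves $R_F$ at $t_j^*=1/g_F(a_j)$. A negative coefficient corresponds to a negative edge extension [8]. Thus (3) does use negative tableau entries, although the benchmark $z$ does not.

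³ This sorting device is the quantile bound of chance-constrained programming; see, for example, [17].

⁴ This assumption follows from the Exponential Time Hypothesis [11].

⁵ As in [9], $Q$ need not be bounded. Adding the rows $s_\kappa\ge-1$ makes it bounded without affecting the estimates of $z$, $z^\pm$ and $z^*$, at the price of one negative entry in each added row.
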